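# Rate-Distortion Performance of Lossy Compressed Sensing Near the Estimation Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sensor observes $Y=\Phi X+\sigma W$, where $\Phi$ is a fixed $M\times N$ matrix and $W$ is white Gaussian noise. We ask what rate brings the distortion within $\delta$ of the minimum mean square error. For every source of finite second moment, $\sigma^2$ times the rate at $\delta=e^{-t/\sigma^2}$ converges as $\sigma\to0$. The limit is a reverse water-filling over the successive minima of the support of $\Phi X$.

We then consider $K$-sparse Gaussian sources whose sparsity patterns are mapped to distinct $K$-dimensional subspaces spanning $\mathbb R^M$. For all $\sigma\le1$ and small $\delta$, we determine the remote rate-distortion function (RDF) to within $O(\ln(e/\sigma))$ nats, with and without support side information at the decoder. The error vanishes if $\sigma,\delta\to0$ with $\ln(1/\delta)=o((\sigma\ln\sigma)^{-2})$. Suppose also that two patterns differ in one index, and let $\sigma,\delta\to0$. At equal excess distortion, the gap between the remote RDF and the conditional remote RDF then tends to the support entropy if and only if $\ln(1/\delta)=o(\sigma^{-2/3})$.

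**Index Terms**—Remote source coding, compressed sensing, side information, successive minima, low-noise asymptotics.

## I. INTRODUCTION

In lossy compressed sensing (CS), a sensor takes $M$ noisy linear measurements of a $K$-sparse vector and describes them at a finite rate. An optimal encoder forms the minimum mean square error (MMSE) estimate and compresses it [2], [3]. As the rate grows, the distortion falls towards the MMSE floor.

Leinonen, Codreanu, Juntti, and Kramer [1] formulated this problem for a fixed measurement matrix and a Gaussian source with exactly $K$ non-zero entries. They evaluated the remote RDF numerically. They also derived a lower bound, the conditional remote RDF, by giving the sparsity pattern $B$ to both terminals as side information (SI). With this SI, only $K$ real numbers per vector must be described. For a directly observed source, withholding $B$ costs at most its entropy $H(B)$ [4].

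We ask how many real numbers the uninformed sensor must describe. Its estimate is an average over all sparsity patterns, so it is only approximately $K$-sparse. We find how close to the floor one can operate before the other $M-K$ dimensions cost rate, and what they cost from then on.

**Contributions:** Let $\delta$ be the excess distortion above the floor, and let $L=\ln(1/\delta)$.

- For any source of finite second moment, we find the limit of $\sigma^2$ times the remote RDF when $\sigma\to0$ with $\sigma^2L$ fixed (Theorem 1).
- For the source of [1], under a nondegeneracy condition (Assumption 1), we give a formula for the remote RDF with an error bound valid for all $\sigma\le1$ and small $\delta$. We do the same for support SI at the decoder only (Theorem 2).
- Under the same condition, let $\sigma,\delta\to0$ with $\sigma^2L\to0$. At equal excess distortion, the bound of [1] falls short by $H(B)+(c_*+o(1))\sigma L^{3/2}+o(1)$, where $c_*$ is explicit. Decoder SI removes $H(B)$ and multiplies $c_*$ by $\sqrt2$ (Theorem 3).

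**Related works:** Direct compression of sparse sources is treated in [5], [6]. For directly observed Gaussian mixtures with nonsingular components, [7] codes within the label entropy of the conditional bound, and [8] finds the exact RDF at low distortion. For noisy CS, [9] combines the cost of the support with that of the support-aware estimate. Theorem 3 identifies when this sum is the true rate. Decoder support SI with noiseless measurements appears in [10], and a replica analysis of large systems in [11]. The low-noise behavior of the floor itself is studied in [17].

The closest methods are those of high-resolution theory. Linder and Zamir [12] treat remote sources for a fixed observation channel, and [13] treats distortion measures that depend on SI. The pre-log $M/2$ at fixed $\sigma$ in Theorem 3 is the behavior which that theory predicts. Our contribution is the joint dependence on $\sigma$ and $\delta$, including the passage from $K/2$ to $M/2$.

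Eswaran and Gastpar [14] and Atalik, Köse, and Gastpar [15] bound the remote RDF through the differential entropy of the conditional mean. Their explicit bounds require a source density. Proposition 2 is a local, lower-dimensional version of the change of variables in [15].

**Organization:** Section II gives the model. Section III treats arbitrary sources, and Section IV sparse Gaussian sources. Section V evaluates the worth of support SI. Section VI gives examples, and Section VII concludes.

**Notations:** Rates are in nats per source vector. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $x_+=\max\{x,0\}$. The open ball with center $y$ and radius $r$ is $\mathsf B(y,r)$. We write $\mathbb E[\xi;\mathcal E]$ for $\mathbb E[\xi 1_{\mathcal E}]$, and $\preceq$ for the positive semidefinite order.

## II. LOSSY CS NEAR THE ERROR FLOOR

### A. Measurement Model and Remote RDF

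Let $X\in\mathbb R^N$ satisfy $\mathbb E|X|^2<\infty$. The encoder observes
$$Y=V+\sigma W,\qquad V=\Phi X,\qquad 0<\sigma\le1, \tag{1}$$
where $W\sim\mathcal N(0,I_M)$ is independent of $X$. Let $\mu$ be the law of $V$ and $\mathcal A$ its closed support. We assume that $\mathcal A$ affinely spans $\mathbb R^M$. This loses nothing, because components of $Y$ along which $V$ is constant can be discarded.

Let $Z=z(Y)=\mathbb E[X|Y]$, and let $D_Z=N^{-1}\mathbb E|X-Z|^2$ be the floor. Define
$$R(\delta)=\inf\{I(Y;\hat X):\ \mathbb E|Z-\hat X|^2\le\delta\}, \tag{2}$$
where the infimum is over test channels from $Y$ to $\hat X$. By orthogonality, the remote RDF of [1], in bits per entry, is $R_X^{\rm rem}(D_Z+\delta/N)=R(\delta)/(N\ln2)$.

Let $J$ be the Jacobian of $z$. Differentiating Bayes' formula gives the Hatsell–Nolte identity [16]
$$J(y)=\sigma^{-2}\operatorname{Cov}(X,V|Y=y),\qquad \Gamma(y):=\Phi J(y)=\sigma^{-2}\operatorname{Cov}(V|Y=y). \tag{3}$$
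The posterior of $V$ has support $\mathcal A$, so $\Gamma(y)$ is positive definite.

### B. Sparse Source and Support SI

In the model of [1], $X$ agrees with $G\sim\mathcal N(0,\Sigma_G)$, $\Sigma_G\succ0$, on an independent random $K$-subset $B$ of the coordinates, and is zero elsewhere. Let $\mathcal B$ be the set of patterns $s$ with $p_s=\Pr(B=s)>0$. Let $\Phi_s$ and $\Sigma_s$ be the submatrices of $\Phi$ and $\Sigma_G$ indexed by $s$. Let $\mathcal V_s$ be the range of $\Phi_s$, and $P_s$ the orthogonal projection onto it.

**Assumption 1.** We have $1\le K<M$. The subspaces $\mathcal V_s$, $s\in\mathcal B$, have dimension $K$, are distinct, and together span $\mathbb R^M$.

For example, this holds if all patterns are possible, $\Phi$ has rank $M>K$, and any $K+1$ columns are linearly independent.

Given $B=s$, the vector $Y$ is Gaussian with covariance $\Sigma_{Y_s}=\Phi_s\Sigma_s\Phi_s^{\rm T}+\sigma^2I$. The support-aware estimate is $Z_B=\mathbb E[X|Y,B]=F_BY$, where $F_s$ is $\Sigma_s\Phi_s^{\rm T}\Sigma_{Y_s}^{-1}$ padded with zero rows. There are constants $c,C>0$, independent of $\sigma\le1$, such that
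$$c|P_sy|\le|F_sy|\le C|P_sy|,\qquad \sigma^{-2}\operatorname{Cov}(V|Y,B=s)=\Phi F_s\succeq cP_s. \tag{4}$$
Given $B=s$, the estimate $Z_B$ has a centered Gaussian density $g_s$ on the coordinate subspace $\mathbb R^s$. Its covariance eigenvalues lie in an interval $[c_0,C]$ with $c_0>0$, again independent of $\sigma$.

With SI, the floor is $D_{Z|B}=N^{-1}\mathbb E|X-Z_B|^2$, and the excess distortion is $\mathbb E|Z_B-\hat X|^2$. Put $\delta_0=\min\{1/e,Kc_0\}$. For $\delta\le\delta_0$, all modes in the reverse water-filling of [1, Theorem 1] are active. The conditional remote RDF at excess $\delta$ is therefore
$$R_{\rm c}(\delta)=h(Z_B|B)+\frac K2\ln\frac{K}{2\pi e\delta}, \tag{5}$$
where $h(Z_B|B)=-\mathbb E\ln g_B(Z_B)$.

When only the decoder knows $B$, we use the Wyner–Ziv function [18] of the remote source,
$$R_{\rm d}(\delta)=\inf\{I(Y;U|B):\ \mathbb E|Z_B-\hat X|^2\le\delta\}. \tag{6}$$
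Here $U$ is the output of a test channel with input $Y$, and $\hat X$ is a function of $(U,B)$.

### C. Successive Minima

**Definition 1.** (*Successive minima of the support*) For $y\in\mathbb R^M$ and $1\le i\le M$, let
$$\rho_i(y)=\inf\{r>0:\ \mathcal A\cap\mathsf B(y,r)\text{ has affine dimension at least }i\}.$$

Each $\rho_i$ is finite and $1$-Lipschitz, and $\rho_1\le\dots\le\rho_M$.

For the sparse source, $\mathcal A=\bigcup_s\mathcal V_s$ and there is a greedy description. Let $d_s(y)$ be the distance from $y$ to $\mathcal V_s$, and order the patterns so that $d_{s_1}(y)\le d_{s_2}(y)\le\cdots$. Then
$$\rho_i(y)=d_{s_{j(i)}}(y),\qquad j(i)=\min\{j:\dim(\mathcal V_{s_1}+\dots+\mathcal V_{s_j})\ge i\}. \tag{7}$$
Under Assumption 1, $\rho_1=\dots=\rho_K=d_{s_1}$ and $\rho_{K+1}=d_{s_2}$.

## III. LOW-NOISE LIMIT FOR AN ARBITRARY SOURCE

### A. Rate Bounds on a Cell

**Proposition 1.** *Let $\mathcal C\subset\mathbb R^M$ be convex with diameter at most $\Delta$. Let $e_1,\dots,e_M$ be an orthonormal basis, and suppose that $|J(y)e_i|\le\beta_i$ on $\mathcal C$. Then $\mathcal C$ can be cut into at most $\prod_i(1+M\Delta\beta_i/\sqrt\delta)$ pieces, on each of which $z$ varies by at most $\sqrt\delta$.*

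*Proof.* Use a grid with step $\sqrt\delta/(M\beta_i)$ along $e_i$. Integrate $J$ along the segment joining two points of one piece. ∎

For converses we use the Donsker–Varadhan inequality in the form
$$I(\Xi;U)+\mathbb E\,\psi(\Xi,U)\ge-\ln\sup_\omega\mathbb E\,e^{-\psi(\Xi,\omega)}. \tag{8}$$
It holds for any pair $(\Xi,U)$ with $\psi(\Xi,U)$ integrable.

Given a test channel and $\lambda>0$, put $p(\mathcal C)=\Pr(Y\in\mathcal C)$ and
$$\Lambda(\mathcal C)=I(Y;\hat X|Y\in\mathcal C)+\lambda\,\mathbb E\big[|Z-\hat X|^2\,\big|\,Y\in\mathcal C\big].$$
If the excess distortion is at most $\delta$, the chain rule gives, for any countable partition of $\mathbb R^M$,
$$I(Y;\hat X)+\lambda\delta\ge\sum_{\mathcal C}p(\mathcal C)\Lambda(\mathcal C). \tag{9}$$
Cells of probability zero are omitted throughout.

Finally, write $y=(y',y'')\in\mathbb R^k\times\mathbb R^{M-k}$ in any orthonormal basis. Bounding the noise density in the first $k$ coordinates by its maximum gives
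$$f_Y(y)\le(2\pi\sigma^2)^{-k/2}f_{Y''}(y''). \tag{10}$$

**Proposition 2.** *Let $Q$ be a $k\times M$ matrix with orthonormal rows. If $\det(Q\Gamma(y)Q^{\rm T})\ge\gamma>0$ on $\mathcal C$, then every test channel satisfies*
$$\Lambda(\mathcal C)\ge\frac k2\ln\frac{2\lambda\sigma^2}{\|\Phi\|^2}+\ln\gamma+\ln p(\mathcal C).$$

*Proof.* Choose coordinates with $y'=Qy$. For fixed $y''$, the map $y'\mapsto Q\Phi z(y)$ has the positive definite Jacobian $Q\Gamma Q^{\rm T}$ on all of $\mathbb R^k$. It is therefore strictly monotone, hence injective. Also $|z-\hat x|\ge|Q\Phi(z-\hat x)|/\|\Phi\|$. By (10) and a change of variables,
$$\mathbb E\big[e^{-\lambda|Z-\hat x|^2};Y\in\mathcal C\big]\le(2\pi\sigma^2)^{-k/2}\,\gamma^{-1}\,(\pi\|\Phi\|^2/\lambda)^{k/2}$$
for every $\hat x$. Divide by $p(\mathcal C)$ and apply (8). ∎

### B. Characterization of the Limit

**Theorem 1.** *For every source with $\mathbb E|X|^2<\infty$ in the model (1), and every $t>0$,*
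$$\lim_{\sigma\to0}\sigma^2R\big(e^{-t/\sigma^2}\big)=\Psi(t):=\frac12\sum_{i=1}^M\mathbb E\big(t-\rho_i(V)^2\big)_+. \tag{11}$$

*Proof.* Put $\delta=e^{-t/\sigma^2}$ and fix $\eta\in(0,1)$. Constants in $O(\eta)$ depend only on $M,N,t$. Other constants may depend on $\eta$, but not on $\sigma$.

Choose $a_1,\dots,a_n\in\mathcal A$ so that the balls $\mathsf B(a_j,\eta)$ cover $\mu$-mass greater than $1-\eta$. Let $\mathcal C_j$ be the $j$th ball minus the earlier ones, and let $\mathcal C_0$ be the uncovered set. The union of the balls is open and $Y\to V$, so $p(\mathcal C_0)\le\eta$ for small $\sigma$.

The function $\chi(y)=\frac12\sum_i(t-\rho_i(y)^2)_+$ is bounded by $Mt/2$ and is $M\sqrt t$-Lipschitz. Hence, for small $\sigma$,
$$\sum_{j\ge1}p(\mathcal C_j)\chi(a_j)=\Psi(t)+O(\eta). \tag{12}$$

Fix $a=a_j$, write $\rho_i=\rho_i(a)$, and let $y\in\mathsf B(a,\eta)$. The posterior given $Y=y$ has density
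$$w(V)=e^{-|y-V|^2/2\sigma^2}\Big/\,\mathbb E\,e^{-|y-V|^2/2\sigma^2}$$
with respect to the prior. The denominator lies between $\mu(\mathsf B(a,\eta))e^{-2\eta^2/\sigma^2}$ and $1$. In particular, $|z(y)|\le Ce^{2\eta^2/\sigma^2}$.

*1) Achievability:* The subspaces $\operatorname{span}\{v-a:v\in\mathcal A,\ |v-a|<\rho_i\}$ increase with $i$, and the $i$th has dimension at most $i-1$. Thus there is an orthonormal basis with $e_i$ orthogonal to the $i$th subspace. By (3),
$$\sigma^2J(y)e_i=\mathbb E\big[(X-z(y))\,e_i^{\rm T}(V-a)\,w(V)\big].$$
The integrand vanishes unless $|V-a|\ge\rho_i$, and then $|y-V|\ge(\rho_i-\eta)_+$. The finite second moment now gives
$$|J(y)e_i|\le C\sigma^{-2}\exp\frac{8\eta^2-(\rho_i-\eta)_+^2}{2\sigma^2}.$$
By Proposition 1, the ball can be cut into $n_j$ pieces with $\sigma^2\ln n_j\le\chi(a_j)+O(\eta)+o(1)$.

The test channel reveals the index $j$ of the cell, at a cost of at most $\ln(n+1)$. For $j\ge1$ it also reveals the piece, and $\hat X$ is the value of $z$ at a fixed point of that piece. For $j=0$ it outputs $Z$ plus $\mathcal N(0,\frac\delta NI_N)$ noise. This last case contributes at most
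$$p(\mathcal C_0)\frac N2\ln\Big(1+\frac{\mathbb E|X|^2}{p(\mathcal C_0)\delta}\Big)\le\frac{\eta Nt}{2\sigma^2}+\frac N2\mathbb E|X|^2$$
to the rate. The excess distortion is at most $\delta$, so (12) gives $\limsup\sigma^2R(\delta)\le\Psi(t)+O(\eta)$.

*2) Converse:* Let $k$ be the number of indices with $\rho_i^2<t$, and suppose first that $k\ge1$. Put $v_0=a$ and $\rho_0=0$. Choose successively $v_1,\dots,v_k\in\mathcal A$ with $|v_i-a|<\rho_i+\eta$ and with the vectors $v_i-a$ linearly independent. Let the rows of $Q$ be an orthonormal basis of the span of these vectors.

For independent posterior samples $V_0,\dots,V_k$ of $V$, Wilks' generalized variance identity states that
$$(k+1)!\,\det\operatorname{Cov}(QV|Y=y)=\mathbb E\det\big[Q(V_1-V_0),\dots,Q(V_k-V_0)\big]^2.$$
It follows by expanding the squared determinant of the matrix with columns $(1,QV_i)$.

Choose $\eta'\in(0,\eta]$ so small that the determinant on the right is bounded away from zero when $V_i\in\mathsf B(v_i,\eta')$ for all $i$. The $i$th of these events has posterior probability at least $\mu(\mathsf B(v_i,\eta'))e^{-(\rho_i+3\eta)^2/2\sigma^2}$. Therefore, uniformly on $\mathsf B(a,\eta)$,
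$$\sigma^2\ln\det(Q\Gamma(y)Q^{\rm T})\ge-\frac12\sum_{i=1}^k\rho_i^2-O(\eta)-o(1).$$
Proposition 2 with $\lambda=1/\delta$ yields
$$\sigma^2\Lambda(\mathcal C_j)\ge\chi(a_j)-O(\eta)-o(1)+\sigma^2\ln p(\mathcal C_j).$$
This also holds when $k=0$, since then $\chi(a_j)=0$. Insert it in (9), and use (12), $\Lambda(\mathcal C_0)\ge0$, and the bound $\ln(n+1)$ on the entropy of the partition. We get $\liminf\sigma^2R(\delta)\ge\Psi(t)-O(\eta)$. Letting $\eta\to0$ completes the proof. ∎

**Remark 1.** Formula (11) is reverse water-filling for modes of variance $e^{-\rho_i(V)^2/\sigma^2}$. Twice the left derivative of $\Psi$ is the mean affine dimension of $\mathcal A\cap\mathsf B(V,\sqrt t)$. In this sense, the encoder must describe every direction spanned by the noiseless measurements within distance $\sigma\sqrt{\ln(1/\delta)}$ of the true one.

## IV. REMOTE RDF OF A SPARSE GAUSSIAN SOURCE

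Theorem 1 has an error of $o(\sigma^{-2})$, which hides both $H(B)$ and the onset of the extra dimensions. We now derive a finer formula under Assumption 1.

In Sections IV and V, constants depend only on $\Phi$, $\Sigma_G$, and the law of $B$, unless stated otherwise. For $0<\delta\le\delta_0$, put
$$L=\ln(1/\delta),\qquad \ell=\ln(e/\sigma),\qquad q=\min\{1,\sigma\sqrt{L+\ell}\}.$$
Then $L\ge1$, $\ell\ge1$, and $q\ge\sigma$.

**Definition 2.** (*Rate of the extra dimensions*) For $\kappa\in\{1,\frac12\}$, let
$$u_i(y)=\frac{\rho_i(y)^2-\rho_1(y)^2}{\sigma^2},\qquad \theta_\kappa(y)=\frac12\sum_{i=K+1}^M\big(L-\kappa u_i(y)\big)_+,\qquad \Theta_\kappa=\mathbb E\,\theta_\kappa(Y).$$

We treat both problems together, with $\kappa=1$ for (2) and $\kappa=\frac12$ for (6). For $\kappa=\frac12$, we define
$$\Lambda(\mathcal C)=I(Y;U|B,Y\in\mathcal C)+\lambda\,\mathbb E\big[|Z_B-\hat X|^2\,\big|\,Y\in\mathcal C\big].$$
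Then (9) holds with $I(Y;U|B)$ on the left. In both cases we take $\lambda=K/(2\delta)$.

### A. Clear and Ambiguous Cubes

Let $\pi_s(y)=\Pr(B=s|Y=y)$ and $b(y)=1+|y|^2$. The matrix $\Sigma_{Y_s}$ equals $\sigma^2I$ on $\mathcal V_s^\perp$ and has eigenvalues in $[c,C]$ on $\mathcal V_s$. The density of $Y$ given $B=s$ is thus
$$\sigma^{K-M}\exp\big(-d_s(y)^2/2\sigma^2+O(b(y))\big).$$

Tile $\mathbb R^M$ by cubes of side $\sigma^2$. For a cube with center $y_0$, write $b=b(y_0)$. On the cube, $b(y)$ is comparable to $b$. The functions $d_s$ and $\rho_i$ are $1$-Lipschitz and at most $|y|$, so $d_s^2/\sigma^2$ and $u_i$ vary by at most $Cb$. By Bayes' rule, on the closed cube,
$$\Big|\ln\pi_s(y)+\frac{d_s(y_0)^2-\rho_1(y_0)^2}{2\sigma^2}\Big|\le Cb. \tag{13}$$

Call a cube *clear* if $u_{K+1}(y_0)\ge A(L+\ell+b)$, and *ambiguous* otherwise. Let $\mathcal G$ be the union of the clear cubes. On a clear cube, let $\hat s$ be the pattern whose subspace is nearest to $y_0$. By (4) and (13), we can fix the constant $A$ so large that every $y\in\mathcal G$ satisfies
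$$\theta_\kappa(y)=0,\qquad b(y)\big(1-\pi_{\hat s}(y)\big)\le\sigma,\qquad \mathbb E\big[|Z_B-F_{\hat s}y|^2\,\big|\,Y=y\big]\le\frac{\sigma\delta}2. \tag{14}$$
Below, $\sum'$ denotes a sum over the ambiguous cubes, and $\beta=\Pr(Y\notin\mathcal G)$.

**Proposition 3.** *We have*
$$\beta\le Cq,\qquad \mathbb E[b(Y);Y\notin\mathcal G]\le Cq\ell,\qquad {\sum}'p(\mathcal C)\ln\frac1{p(\mathcal C)}\le Cq\ell.$$

*Proof.* For $s'\ne s$, there is a unit vector $v$ orthogonal to $\mathcal V_{s'}$ but not to $\mathcal V_s$. We have $d_{s'}(V)\ge|v^{\rm T}V|$, and given $B=s$ the variable $v^{\rm T}V$ is a nondegenerate Gaussian. A union bound gives
$$\Pr(\rho_{K+1}(V)\le r)\le Cr,\qquad r>0. \tag{15}$$
Moreover,
$$\rho_1(Y)\le\sigma|W|,\qquad |\rho_i(Y)-\rho_i(V)|\le\sigma|W|. \tag{16}$$
Hence $Y\notin\mathcal G$ implies $\rho_{K+1}(V)\le C\sigma(\sqrt{L+\ell}+|Y|+|W|)$. By Gaussian tail bounds, $|Y|+|W|\le C\sqrt\ell$ outside an event of probability at most $\sigma$. The first claim follows from (15).

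The same tail bounds give $\mathbb E[b(Y);b(Y)>C\ell]\le\sigma$ for large $C$. This and the first claim give the second.

For the third, put $\nu(\mathcal C)=\sigma^{2M+1}e^{-|y_0|^2}$. Its sum over all cubes is at most $C\sigma$. Sum the inequality $p\ln(1/p)\le p\ln(1/\nu)+\nu$ over the ambiguous cubes, and use the first two claims. ∎

### B. Rate on One Cube

For a cube $\mathcal C$ with center $y_0$, write $u_i=u_i(y_0)$ and
$$m_\kappa(\mathcal C)=\frac12\sum_{i=1}^M(L-\kappa u_i)_+=\frac{KL}2+\theta_\kappa(y_0).$$

**Proposition 4.** *The following hold for both problems.*

*(a) The cube can be cut into at most $e^{m_\kappa(\mathcal C)+Cb}$ pieces so that a decoder told the piece has excess distortion at most $\delta$, conditionally on any $Y=y\in\mathcal C$.*

*(b) Every test channel satisfies $\Lambda(\mathcal C)\ge m_\kappa(\mathcal C)-C(\ell+b)+\ln p(\mathcal C)$.*

*Proof.* Order the patterns by distance from $y_0$, as in (7). For each possible ordering, fix an orthonormal basis $e_1,\dots,e_M$ such that every sum $\mathcal V_{s_1}+\dots+\mathcal V_{s_j}$ is spanned by an initial segment of the basis.

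The vector $e_i$ is orthogonal to $\mathcal V_{s_j}$ for $j<j(i)$. By (13), on the cube,
$$P_se_i\ne0\quad\Longrightarrow\quad\pi_s(y)\le e^{-u_i/2+Cb}. \tag{17}$$
On the other hand, $e_i=\sum_{j\le j(i)}\alpha_{ij}$ with $\alpha_{ij}\in\mathcal V_{s_j}$. There are finitely many orderings, so we may take $|\alpha_{ij}|\le C$. Thus $\xi_i:=e_i^{\rm T}\xi$ satisfies $\xi_i^2\le C\sum_{j\le j(i)}|P_{s_j}\xi|^2$ for all $\xi\in\mathbb R^M$. Each pattern in this sum has $\pi_{s_j}(y)\ge e^{-u_i/2-Cb}$.

These two observations give, respectively, the upper and the lower bound in
$$e^{-Cb}\sum_ie^{-u_i/2}\xi_i^2\ \le\ \sum_s\pi_s(y)|P_s\xi|^2\ \le\ e^{Cb}\sum_ie^{-u_i/2}\xi_i^2. \tag{18}$$
Let $k$ be the number of indices with $\kappa u_i<L$.

*1) No SI:* We have $\sigma^2J(y)e_i=\mathbb E[(X-z(y))\,e_i^{\rm T}V|Y=y]$, and $e_i^{\rm T}V=0$ unless $P_Be_i\ne0$. Since $\mathbb E[|X|^2|Y=y,B=s]\le Cb$ for every $s$, (17) gives
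$$|J(y)e_i|\le\sigma^{-2}e^{-u_i/2+Cb}.$$
Proposition 1 with $\Delta=\sqrt M\sigma^2$ proves (a).

By the law of total covariance and (4), $\Gamma(y)\succeq c\sum_s\pi_s(y)P_s$. Let $Q$ have rows $e_1,\dots,e_k$. Then (18) gives
$$\det(Q\Gamma(y)Q^{\rm T})\ge\exp\Big(-\frac12\sum_{i\le k}u_i-Cb\Big),$$
and Proposition 2 proves (b).

*2) Decoder SI:* Let the decoder output $F_B\tilde y$, where $\tilde y$ is a fixed point of the piece. By (4) and (18), the conditional excess distortion at $y$ is at most $e^{Cb}\sum_ie^{-u_i/2}(y_i-\tilde y_i)^2$. A grid with steps $(\delta e^{u_i/2-Cb}/M)^{1/2}$ therefore proves (a).

For (b), fix a value of $U$, and let $\hat x_s$ be the reproduction when $B=s$. Since $U$ and $B$ are independent given $Y$, the conditional excess distortion at $y$ is
$$D(y)=\sum_s\pi_s(y)|F_sy-\hat x_s|^2.$$
Let $\tilde y$ minimize $D$ over the closed cube. By (13), $\pi_s(y)\le e^{Cb}\pi_s(\tilde y)$, so
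$$\sum_s\pi_s(y)|F_s(y-\tilde y)|^2\le2D(y)+2e^{Cb}D(\tilde y)\le e^{C'b}D(y).$$
With (4) and (18), this yields $D(y)\ge e^{-Cb}\sum_{i\le k}e^{-u_i/2}(y_i-\tilde y_i)^2$. By (10),
$$\mathbb E\big[e^{-\lambda D(Y)};Y\in\mathcal C\big]\le\prod_{i\le k}\big(2\lambda\sigma^2e^{-u_i/2-Cb}\big)^{-1/2}.$$
Divide by $p(\mathcal C)$ and apply (8). Conditioning on $B$ lowers the mutual information by at most $\ln|\mathcal B|$, so (b) follows. ∎

### C. Characterization of the Remote RDF

**Theorem 2.** *Consider the sparse Gaussian source under Assumption 1. There is a constant $C$ such that, for all $0<\sigma\le1$ and $0<\delta\le\delta_0$,*
$$\big|R(\delta)-R_{\rm c}(\delta)-H(B)-\Theta_1\big|\le C\big(q\ell+\delta^{1/4}\big), \tag{19}$$
$$\big|R_{\rm d}(\delta)-R_{\rm c}(\delta)-\Theta_{1/2}\big|\le C\big(q\ell+\delta^{1/4}\big). \tag{20}$$

*Proof.* Put $c_\delta=\frac K2\ln\frac K{2\pi e\delta}$ and
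$$\varphi(s,y)=\begin{cases}-\ln p_s-\ln g_s(F_sy),&\kappa=1,\\ -\ln g_s(F_sy),&\kappa=\frac12.\end{cases}$$
Then $|\varphi(s,y)|\le Cb(y)$. By (5), the claimed value of the rate is $T=\mathbb E[\varphi(B,Y)+c_\delta+\theta_\kappa(Y)]$. On an ambiguous cube, the integrand equals $m_\kappa(\mathcal C)+O(b)$. By (14) and Proposition 3,
$$T=\mathbb E[\varphi(B,Y)+c_\delta;Y\in\mathcal G]+{\sum}'p(\mathcal C)m_\kappa(\mathcal C)+O(q\ell). \tag{21}$$

*1) Achievability:* If $Y\notin\mathcal G$, let $U$ name the cube and its piece from Proposition 4(a). If $Y\in\mathcal G$, let $U=(\hat s,\hat X)$, where $\hat X$ is $F_{\hat s}Y$ plus white Gaussian noise on $\mathbb R^{\hat s}$ of variance $(1-\sigma/2)\delta/K$ per entry. By (14), the excess distortion is at most $\delta$. For $\kappa=1$ this also uses Jensen's inequality and $Z=\mathbb E[Z_B|Y]$.

The mutual information $I(Y;U)$ is at most the mean divergence of $P_{U|Y}$ from any sub-probability measure. For $I(Y;U|B)$, that measure may depend on $B$. We choose it as follows.

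- Each ambiguous cube has mass $p(\mathcal C)$, spread evenly over its pieces.
- The outputs $(s,\cdot)$ have density $(1-\beta)r_sg_s$. For $\kappa=1$, take $r_s=p_s$. For $\kappa=\frac12$, take $r_B=1-\sigma/2$ and $r_s=\sigma/(2|\mathcal B|)$ for $s\ne B$.

By Propositions 3 and 4(a), the ambiguous cubes contribute at most $\sum'p(\mathcal C)m_\kappa(\mathcal C)+Cq\ell$. For $Y\in\mathcal G$, the divergence is
$$-\ln(1-\beta)-\ln r_{\hat s}-\ln g_{\hat s}(F_{\hat s}Y)+c_\delta+O(\sigma+\delta).$$
The first term contributes $-(1-\beta)\ln(1-\beta)\le\beta$ to the mean. The next two terms sum to $\varphi(B,Y)+O(\sigma)$ if $B=\hat s$, and to $\varphi(B,Y)+O(\ell+b(Y))$ otherwise. By (14), the latter error contributes $O(\sigma\ell)$. In view of (21), the rate is at most $T+C(q\ell+\delta)$.

*2) Converse:* Apply (9) to the partition formed by $\mathcal G$ and the ambiguous cubes. Propositions 3 and 4(b) give
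$${\sum}'p(\mathcal C)\Lambda(\mathcal C)\ge{\sum}'p(\mathcal C)m_\kappa(\mathcal C)-Cq\ell.$$
We have $\lambda\delta=K/2$ and $c_\delta+K/2=\frac K2\ln(\lambda/\pi)$. By (21) and $\beta\le Cq$, it remains to prove
$$(1-\beta)\Lambda(\mathcal G)\ge\mathbb E\Big[\varphi(B,Y)+\frac K2\ln\frac\lambda\pi;\ Y\in\mathcal G\Big]-C\big(q+\delta^{1/4}\big). \tag{22}$$

For $\kappa=\frac12$, condition on $\{B=s,\,Y\in\mathcal G\}$ and use (8) with $\psi=\lambda|F_sY-\hat x_s|^2-\varphi(s,Y)$. The factor $e^\varphi$ cancels the density $g_s$. The conditional mean of $e^{-\psi}$ is therefore at most $(\pi/\lambda)^{K/2}/x_s$, where $x_s=\Pr(Y\in\mathcal G|B=s)$. Sum with weights $p_sx_s$. Since $\sum_sp_sx_s\ln x_s\ge\sum_sp_s(x_s-1)=-\beta$, we obtain (22).

For $\kappa=1$, put $\tau=\delta^{1/3}$. Let $\mathcal S_s$ be the set of vectors in $\mathbb R^s$ whose $K$ entries all have modulus at least $\tau$. Condition on $Y\in\mathcal G$, and use (8) with $\Xi=(Y,B)$ and
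$$\psi=\lambda|Z_B-\hat x|^2-\varphi(B,Y)+1_{\{Z_B\notin\mathcal S_B\}}\ln(1/\tau).$$
The sets $\mathcal S_s$ are at mutual distance at least $\tau$, so at most one of them is closer than $\tau/2$ to $\hat x$. Hence
$$\begin{aligned}\mathbb E[e^{-\psi};Y\in\mathcal G]&\le\sum_s\Big(\int_{\mathcal S_s}+\ \tau\int_{\mathbb R^s}\Big)e^{-\lambda|\zeta-\hat x|^2}d\zeta\\&\le(\pi/\lambda)^{K/2}\big(1+|\mathcal B|2^{K/2}e^{-\lambda\tau^2/8}+|\mathcal B|\tau\big)\le(\pi/\lambda)^{K/2}(1+C\tau).\end{aligned}$$
The last term of $\psi$ has mean at most $C\tau\ln(1/\tau)\le C'\delta^{1/4}$.

Since $\hat X$ and $B$ are independent given $Y$, adjoining $B$ to $Y$ does not change the mutual information. For the same reason,
$$\mathbb E\big[|Z_B-\hat X|^2\,\big|\,Y\big]=\mathbb E\big[|Z-\hat X|^2\,\big|\,Y\big]+\mathbb E\big[|Z_B-Z|^2\,\big|\,Y\big].$$
On $\mathcal G$, the last term is at most $\sigma\delta/2$ by (14), which is $O(\sigma)$ after multiplication by $\lambda$. These estimates and $(1-\beta)\ln(1-\beta)\ge-\beta$ give (22). ∎

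**Remark 2.** Theorem 2 compares rates at equal excess distortion. To compare them at the same total distortion $D>D_Z$, suppose that $N(D-D_{Z|B})\le\delta_0$ and put $\delta=N(D-D_Z)$. In the notation of [1], (5) and (19) give
$$N\ln2\,\big(R_X^{\rm rem}(D)-R_{X|B}^{\rm rem}(D)\big)=H(B)+\frac K2\ln\frac{D-D_{Z|B}}{D-D_Z}+\Theta_1+O\big(q\ell+\delta^{1/4}\big).$$
The three main terms account for the pattern, the raised floor, and the extra dimensions.

## V. VALUE OF SUPPORT SIDE INFORMATION

The extra dimensions are first needed when $V$ lies close to the intersection of two subspaces. Intersections of dimension $K-1$ dominate.

**Definition 3.** (*Onset constant*) Let $\mathfrak H_s$ be the set of $(K-1)$-dimensional subspaces of the form $\mathcal V_s\cap\mathcal V_{s'}$. For $\mathcal H\in\mathfrak H_s$, let $n_{s,\mathcal H}$ be a unit normal to $\mathcal H$ within $\mathcal V_s$. Let $a_{s,\mathcal H,i}$ be the value of (7) at $y=n_{s,\mathcal H}$ when only the subspaces containing $\mathcal H$ are used. It is $\infty$ if they span fewer than $i$ dimensions. Set
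$$c_*=\frac23\sum_{s\in\mathcal B}\sum_{\mathcal H\in\mathfrak H_s}\frac{p_s}{\sqrt{2\pi\,n_{s,\mathcal H}^{\rm T}\Phi_s\Sigma_s\Phi_s^{\rm T}n_{s,\mathcal H}}}\sum_{i=K+1}^M\frac1{a_{s,\mathcal H,i}}.$$

The constant is positive whenever two possible patterns differ in one index. In particular, it is positive when all patterns are possible.

**Theorem 3.** *Consider the sparse Gaussian source under Assumption 1.*

*1) For fixed $\sigma$ and $\delta\to0$, both $R(\delta)$ and $R_{\rm d}(\delta)$ equal $\frac M2L+O_\sigma(1)$, whereas $R_{\rm c}(\delta)=\frac K2L+O(1)$.*

*2) For every $t>0$, $\ \sigma^2R_{\rm d}(e^{-t/\sigma^2})\to\frac12\Psi(2t)$ as $\sigma\to0$.*

*3) If $\sigma,\delta\to0$ and $\sigma^2L\to0$, then*
$$\begin{aligned}R(\delta)-R_{\rm c}(\delta)&=H(B)+(c_*+o(1))\,\sigma L^{3/2}+o(1),\\ R_{\rm d}(\delta)-R_{\rm c}(\delta)&=(\sqrt2\,c_*+o(1))\,\sigma L^{3/2}+o(1).\end{aligned}$$

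*4) Suppose that $c_*>0$. Along any sequence with $\sigma,\delta\to0$, each of the statements $R-R_{\rm c}\to H(B)$ and $R_{\rm d}-R_{\rm c}\to0$ is equivalent to $L=o(\sigma^{-2/3})$.*

*Proof.* Part 1 follows from (5), Theorem 2, and $0\le L-(L-\kappa u_i(Y))_+\le|Y|^2/\sigma^2$.

For the other parts, let $\Psi_+(t)=\Psi(t)-Kt/2$, which is the sum of the terms with $i>K$ in (11). We prove two estimates:
$$\Theta_\kappa=\kappa\sigma^{-2}\Psi_+(\sigma^2L/\kappa)+O(\sigma L), \tag{23}$$
$$\Psi_+(t)=c_*t^{3/2}+O(t^2)\quad\text{as }t\to0. \tag{24}$$

For (23), put $L'=L/\kappa$ and take $i>K$. The function $x\mapsto(L'-x^2)_+$ is $2\sqrt{L'}$-Lipschitz. By (16), the quantities $(L'-u_i(Y))_+$ and $(L'-\rho_i(V)^2/\sigma^2)_+$ differ by at most $2\sqrt{L'}|W|+|W|^2$. Both vanish unless $\rho_{K+1}(V)\le\sigma(\sqrt{L'}+2|W|)$. Conditioning on $W$ and using (15) shows that the mean difference is $O(\sigma L)$.

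For (24), condition on $B=s$. On $\mathcal V_s$, the function $d_{s'}$ and the distance to $\mathcal V_s\cap\mathcal V_{s'}$ are seminorms with the same kernel. Thus $d_{s'}(V)<\sqrt t$ places $V$ within $C\sqrt t$ of that intersection.

Exclude the event that $V$ is this close to two distinct proper intersections, or to one of codimension at least two in $\mathcal V_s$. Its probability is $O(t)$. Outside it, all $s'\ne s$ with $d_{s'}(V)<\sqrt t$ meet $\mathcal V_s$ in the same hyperplane. For any $\mathcal H\in\mathfrak H_s$ and any $\mathcal V_{s'}\supset\mathcal H$, we have $d_{s'}(V)=|n_{s,\mathcal H}^{\rm T}V|\,d_{s'}(n_{s,\mathcal H})$. Hence, outside the excluded event,
$$\sum_{i>K}\big(t-\rho_i(V)^2\big)_+=\sum_{\mathcal H\in\mathfrak H_s}\sum_{i>K}\big(t-a_{s,\mathcal H,i}^2(n_{s,\mathcal H}^{\rm T}V)^2\big)_+,$$
where terms with $a_{s,\mathcal H,i}=\infty$ are omitted and at most one $\mathcal H$ contributes. Both sides are always $O(t)$, so the excluded event changes the mean by $O(t^2)$. For a centered Gaussian density $f$,
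$$\frac12\int(t-a^2x^2)_+f(x)\,dx=\frac{2f(0)}{3a}\,t^{3/2}+O(t^{5/2}).$$
Averaging over $s$ proves (24).

Part 2 follows from (20) and (23). If $\sigma^2L\to0$, then (23) and (24) give
$$\Theta_\kappa=\kappa^{-1/2}c_*\sigma L^{3/2}+O(\sigma^2L^2+\sigma L). \tag{25}$$
Since $q\ell\le\sigma(L+\ell^2)$ and $L\to\infty$, part 3 follows from Theorem 2.

Part 3 gives the sufficiency in part 4. It also gives the necessity along subsequences with $\sigma^2L\to0$. If instead $\sigma^2L$ stays bounded away from zero, then eventually $L\ge1/\sigma$. As $\Theta_\kappa$ increases with $L$, (25) at $L=1/\sigma$ gives $\Theta_\kappa\ge c\sigma^{-1/2}$. This exceeds the $O(\ell)$ error of Theorem 2, so both gaps tend to infinity. ∎

**Remark 3.** An encoder that knows $B$ can transmit it, and so operates within $H(B)$ of $R_{\rm c}$ at every distortion. Support SI at the encoder therefore preserves the pre-log $K/2$, while SI at the decoder does not.

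The factor $\sqrt2$ does not mean that decoder SI is harmful, because the informed decoder aims at a lower floor. A rival pattern of posterior probability $\pi$ enters its distortion with weight $\pi$. The same pattern moves $Z$ in proportion to $\pi$, and so enters (2) with weight $\pi^2$.

## VI. EXAMPLES

### A. One-Sparse Sources

Let $K=1$ and $\Sigma_G=I$, and let all patterns be possible. Suppose that the columns of $\Phi$ have unit norm and that any $M$ of them are independent, with $2\le M\le N$. Let $\alpha_{s,1}\le\alpha_{s,2}\le\cdots$ be the angles, in $(0,\pi/2]$, between the line $\mathcal V_s$ and the other lines. With $\xi\sim\mathcal N(0,1)$,
$$\Psi(t)=\frac t2+\frac12\sum_sp_s\sum_{i=1}^{M-1}\mathbb E\big(t-\xi^2\sin^2\alpha_{s,i}\big)_+,\qquad c_*=\frac2{3\sqrt{2\pi}}\sum_sp_s\sum_{i=1}^{M-1}\frac1{\sin\alpha_{s,i}}.$$
The penalty depends on the $M-1$ nearest neighbors of each column, and grows as they become more coherent with it.

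### B. Sparse Denoising

Let $\Phi=\Sigma_G=I_N$ and $K<N$, and let all patterns be possible. Exchanging the smallest active entry for any inactive one gives $N-K$ subspaces at the same distance from $V$. With independent standard Gaussians $\xi_j$,
$$\Psi(t)=\frac{Kt}2+\frac{N-K}2\,\mathbb E\Big(t-\min_{j\le K}\xi_j^2\Big)_+,\qquad c_*=\frac{2K(N-K)}{3\sqrt{2\pi}}.$$

### C. Other Sources

If $\mathcal A$ is a full-rank lattice, the $\rho_i(V)$ are its successive minima in the sense of Minkowski.

If $X=\pm1$ with equal probability and $\Phi=1$, then $\Psi(t)=\frac12(t-4)_+$. This agrees with $Z=\tanh(Y/\sigma^2)$, whose squared distance from $\pm1$ is typically $e^{-(4+o(1))/\sigma^2}$.

For i.i.d. Bernoulli–Gaussian entries and $\Phi$ of rank $M$, we have $\mathcal A=\mathbb R^M$ and $\Psi(t)=Mt/2$. The gradual passage from $K$ to $M$ on this scale thus reflects the exact sparsity in the model of [1].

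## VII. CONCLUSIONS AND FUTURE WORK

At low noise, the rate needed to come exponentially close to the MMSE floor is a reverse water-filling over the successive minima of the measured source's support. For sparse Gaussian sources under Assumption 1, the same quantities give the gap between the remote RDF and the conditional bound of [1], up to the error in Theorem 2. When $c_*>0$, this gap departs from $H(B)$ once $\ln(1/\delta)$ reaches the order $\sigma^{-2/3}$.

Our constants depend on the dimensions and on $\Phi$, so the results do not cover large-system limits. We measure distortion from the floor $D_Z$ and do not evaluate the floor itself. It also remains open whether the $O(\ln(e/\sigma))$ error in Theorem 2 can be replaced by an explicit term and a bounded remainder.

## REFERENCES

[1] M. Leinonen, M. Codreanu, M. Juntti, and G. Kramer, "Rate-distortion performance of lossy compressed sensing of sparse sources," *IEEE Trans. Commun.*, vol. 66, no. 10, 2018.

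[2] R. Dobrushin and B. Tsybakov, "Information transmission with additional noise," *IRE Trans. Inform. Theory*, vol. 8, no. 5, 1962.

[3] J. Wolf and J. Ziv, "Transmission of noisy information to a noisy receiver with minimum distortion," *IEEE Trans. Inform. Theory*, vol. 16, no. 4, 1970.

[4] R. Gray, "A new class of lower bounds to information rates of stationary sources via conditional rate-distortion functions," *IEEE Trans. Inform. Theory*, vol. 19, no. 4, 1973.

[5] C. Weidmann and M. Vetterli, "Rate distortion behavior of sparse sources," *IEEE Trans. Inform. Theory*, vol. 58, no. 8, 2012.

[6] L. Palzer and R. Timo, "A lower bound for the rate-distortion function of spike sources that is asymptotically tight," in *Proc. IEEE Inform. Theory Workshop*, 2016.

[7] B. Park, C. Park, Y. Park, and N. Lee, "PrismQuant: Rate-distortion-optimal vector quantization for Gaussian-mixture sources," arXiv:2605.15507, 2026.

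[8] W. Wang and D. Gündüz, "Rate-distortion theory of Gaussian mixtures via posterior label sampling," arXiv:2610.15549, 2026.

[9] A. Shirazinia, S. Chatterjee, and M. Skoglund, "Joint source-channel vector quantization for compressed sensing," *IEEE Trans. Signal Processing*, vol. 62, no. 14, 2014.

[10] G. Coluccia, A. Roumy, and E. Magli, "Operational rate-distortion performance of single-source and distributed compressed sensing," *IEEE Trans. Commun.*, vol. 62, no. 6, 2014.

[11] A. Kipnis, G. Reeves, Y. Eldar, and A. Goldsmith, "Compressed sensing under optimal quantization," in *Proc. IEEE Int. Symp. Inform. Theory*, 2017.

[12] T. Linder and R. Zamir, "High-resolution source coding for non-difference distortion measures: The rate-distortion function," *IEEE Trans. Inform. Theory*, vol. 45, no. 2, 1999.

[13] T. Linder, R. Zamir, and K. Zeger, "On source coding with side-information-dependent distortion measures," *IEEE Trans. Inform. Theory*, vol. 46, no. 7, 2000.

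[14] K. Eswaran and M. Gastpar, "Remote source coding under Gaussian noise: Dueling roles of power and entropy power," arXiv:1805.06515, 2018.

[15] A. Atalik, A. Köse, and M. Gastpar, "Differential entropy of the conditional expectation under additive Gaussian noise," arXiv:2106.04677, 2021.

[16] C. Hatsell and L. Nolte, "Some geometric properties of the likelihood ratio," *IEEE Trans. Inform. Theory*, vol. 17, no. 5, 1971.

[17] F. Renna, R. Calderbank, L. Carin, and M. Rodrigues, "Reconstruction of signals drawn from a Gaussian mixture via noisy compressive measurements," arXiv:1307.0861, 2013.

[18] A. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inform. Theory*, vol. 22, no. 1, 1976.
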